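# From KL Balls to Physical Perturbations: A Data-Rate Theorem for Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DR-RL) methods such as DR-SAC optimize against a Kullback–Leibler (KL) ball around a generative model of the transitions. They are then tested on changes of mass, damping or actuation in deterministic systems, which lie outside every KL ball around the true kernel. We determine when the first kind of robustness yields the second. For $\lambda$-Lipschitz dynamics in $\mathbb R^d$, the answer depends on how the radius $\delta$ compares with $h=d\log\lambda$. If $\delta<h$, then already for a linear system no generative model gives long-horizon robust values that are both valid and non-vacuous. If $\delta\ge h+\frac12\log(1+h)+2$, one noise distribution works for every system and every horizon. In high dimension, for $\delta>h$, the optimal conservatism over all additive noise models is exactly $(\sqrt\delta+\sqrt h)/(\sqrt\delta-\sqrt h)$. The DR-SAC backup with Gaussian samples approaches this optimum when its policy is deployed through a simple filter. The guarantee needs no stability assumption and has no factor exponential in the horizon. At high control frequency, two samples per backup suffice.

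## 1 Introduction

A controller trained on one physical system should keep working when the system changes slightly. The direct formulation lets an adversary displace the next state by a bounded amount. Each Bellman backup then minimizes a nonconvex value function over a ball. DR-RL with a KL uncertainty set is much cheaper, because its adversary only reweights nominal samples.

Cui et al. (2026) bring this approach to continuous control with Distributionally Robust Soft Actor-Critic (DR-SAC). They fit a generative model, draw $m$ next states from it, and reweight them within a KL budget. They report clear gains under changes of physical parameters.

Existing theory cannot account for such gains. Four of their five environments have deterministic transitions, and a KL ball around a point mass contains only that point mass. With a perfect generative model, the robust problem would coincide with the nominal one. Any robustness in the objective must come from the scatter of the generated samples. But unstable dynamics amplify this scatter exponentially, and a few samples cannot cover a ball in high dimension. This raises a basic question: *when does reweighting generated samples protect against physical perturbations, and at what price?*

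We answer it by treating $\delta$ as an information rate. The KL adversary has $\delta$ nats per step with which to steer the generator, while the dynamics expand volume by up to $h=d\log\lambda$ nats per step. Our contributions are as follows.

- **A Critical Radius.** The smallest radius at which KL robustness can stand in for physical robustness on all $\lambda$-Lipschitz systems lies between $h$ and $h+\frac12\log(1+h)+2$ (Theorem 4.1). The lower bound holds for every generative model, including state-dependent ones built with full knowledge of the system.

- **A Physical Guarantee for the DR-SAC Backup.** With Gaussian samples and a guided deployment, the resulting policy competes with the minimax-optimal controller on every Lipschitz system (Theorem 3.2). The horizon enters the safety margin only through its logarithm. Without the guide, the guarantee is false (Proposition 4.3).

- **The Exact Price.** In high dimension, protection against perturbations of size $\rho$ costs as much as planning for size $\rho(\sqrt\delta+\sqrt h)/(\sqrt\delta-\sqrt h)$. Gaussian noise approaches this ratio with a number of samples independent of $d$, and no additive noise does better (Theorem 4.2).

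### 1.1 Related Works

**Robust RL.** Robust dynamic programming goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). Learning guarantees for divergence balls include those of Panaganti et al. (2022), Ghosh et al. (2025) and Wang et al. (2026). They measure performance in the divergence-robust problem itself. So does the regret bound of Cui et al. (2026, Appendix D), which also requires the learned and true kernels to share their support. Zhou et al. (2023) observed that reweighting $m$ samples defines an uncertainty set in its own right. Proposition 3.1(i) is a variant of their observation.

**Robustness to Physical Perturbations.** Lutter et al. (2021) compute the worst disturbance from value gradients in continuous time. Curi et al. (2021) give model-based regret bounds with a factor exponential in the horizon. Petersen et al. (2000) use relative entropy to describe uncertain systems that are already noisy. Randomized smoothing certifies shifts of an input (Cohen et al., 2019) and observation attacks with a total budget (Kumar et al., 2022). Stadje (2010) shows that iterated risk measures on small increments converge to uncertainty about a drift.

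**Control with a Guide.** Acting on the state of an auxiliary model that is steered toward the real one is an idea of Krasovskii and Subbotin (1988). Averboukh (2016), extending work of Krasovskii and Kotelnikova, uses a stochastic guide to compare two games. His error has a factor exponential in the time horizon. Liu (2017) places a finite abstraction between two disturbance levels without assuming stability. Theorem 3.2 combines the guide with this kind of two-level comparison, and replaces a grid on the state space by a few random samples.

**Data-Rate Theorems.** Stabilizing or estimating an unstable system over a channel requires a rate above its entropy (Tatikonda and Mitter, 2004; Nair et al., 2004; Kawan and Yüksel, 2016). The volume and covering arguments behind Theorem 4.1 come from this literature. To our knowledge, neither the corresponding threshold for DR-RL nor the constant in Theorem 4.2 was known.

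## 2 Formulation

### 2.1 Notation and Basics of Robust Soft Control

States lie in $\mathbb R^d$ with Euclidean norm $|\cdot|$, and actions lie in a compact metric space $\mathcal A$. All functions and strategies are Borel. The discount factor is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$. Entropy is measured against a fixed reference law, $\mathcal H(\pi)=-D_{\rm KL}(\pi\|\pi_{\rm ref})$. A uniform reference gives the usual entropy up to a constant.

An *uncertainty model* $\mathcal P$ assigns to each $(s,a)$ a set $\mathcal P_{s,a}$ of next-state laws. At time $k$ the agent chooses a law $\pi_k$ and draws $a_k\sim\pi_k$. The adversary then chooses the law of $s_{k+1}$ from $\mathcal P_{s_k,a_k}$. Both may use the history and private randomness. For a temperature $\alpha\ge0$, the normalized robust soft values are

$$
V^\pi_{\mathcal P}(s)=\inf_{\rm adversary}(1-\gamma)\,\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)+\alpha\mathcal H(\pi_k)\big)\,\Big|\,s_0=s\Big],
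\qquad V^\star_{\mathcal P}=\sup_\pi V^\pi_{\mathcal P}.
$$

This is the usual $(s,a)$-rectangular problem, solved by the robust soft Bellman equation.

**Assumption 2.1.** The nominal dynamics are a map $F:\mathbb R^d\times\mathcal A\to\mathbb R^d$, called the *plant*, which is $\lambda$-Lipschitz in $s$ for some $\lambda>1$. Rewards take values in $[0,1]$ and are $1$-Lipschitz in $s$. We write $h=d\log\lambda$.

The plant may be unstable or chaotic. The Lipschitz constant of the reward only fixes the unit of length.

### 2.2 Physical and Generative Uncertainty Sets

In the *physical model* of radius $\rho$, the adversary chooses any next state within distance $\rho$ of $F(s,a)$. We denote its values by $J^\pi_\rho$ and $J^\star_\rho$. This covers every parameter change or actuator fault, constant or time-varying, that moves the next state by at most $\rho$.

**Definition 2.2.** A *KL model of radius $\delta$* consists of a Markov kernel $G$, the generator, and sets satisfying

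$$
G_{s,a}\in\mathcal P_{s,a}\subseteq\{p:D_{\rm KL}(p\|G_{s,a})\le\delta\}.
$$

It is *additive* if $\mathcal P_{s,a}$ consists of the laws of $F(s,a)+w$ with $w\sim q\in\mathcal Q$. Here $\mathcal Q$ and its center $q_0$ do not depend on $s$, $a$ or the plant.

**Definition 2.3.** Let $0<\rho\le\rho'<\infty$. A model $\mathcal P$ is *$(\rho,\rho',\varepsilon)$-faithful* for $F$ at horizon $H$ if, for every reward, temperature and initial state,

$$
J^\star_{\rho'}-\varepsilon\ \le\ V^\star_{\mathcal P}\ \le\ J^\star_\rho+\varepsilon. \tag{1}
$$

We call $\rho'/\rho$ the *distortion*.

The right inequality says that the robust value is valid: it can be secured against perturbations of size $\rho$. The left one says that it is not vacuous: it is no more pessimistic than planning for size $\rho'$. If either fails, a planner offered a sure payoff between the two values makes the wrong choice.

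## 3 Algorithm: Guided DR-SAC

We first identify the uncertainty set behind the sampled backup. We then give the deployment rule and its guarantee.

### 3.1 The Uncertainty Set of a Sampled Backup

Let $Y_1,\dots,Y_m$, with $m\ge2$, be independent draws from $G_{s,a}$. In DR-SAC the dual variable $\beta$ is a function of $(s,a)$ and the samples are redrawn at each update. The population form of its backup is therefore

$$
\mathcal BV(s,a)=\sup_{\beta>0}\Big\{\mathbb E\Big[-\beta\log\frac1m\sum_{i=1}^m e^{-V(Y_i)/\beta}\Big]-\beta\delta\Big\}. \tag{2}
$$

A *selection rule* looks at $Y_1,\dots,Y_m$ and draws an index $I$ with probabilities $\omega(Y)$. Its *cost* is $\mathbb E\,D_{\rm KL}(\omega(Y)\|\mathrm{Unif}[m])$. Let $\mathcal P^{m,\delta}_{s,a}$ be the set of laws of $Y_I$ under rules of cost at most $\delta$.

For independent standard normal scalars $Z_1,\dots,Z_m$, choose $t_\star\in(0,\infty]$ so that the rule $\omega_i\propto e^{t_\star Z_i}$ has cost $\min(\delta,\log m)$. The value $t_\star=\infty$ means selecting the maximum. Put $c=c(m,\delta)=\mathbb EZ_I$.

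**Proposition 3.1 (Sampled Backup).** *Let $\delta>0$.*

*(i) For bounded $V$, we have $\mathcal BV(s,a)=\inf\{\mathbb E_pV:p\in\mathcal P^{m,\delta}_{s,a}\}$.*

*(ii) Every $p\in\mathcal P^{m,\delta}_{s,a}$ satisfies $dp/dG_{s,a}\le m$ and $D_{\rm KL}(p\|G_{s,a})\le\min(\delta,\log m)$.*

*(iii) If $G_{s,a}=\mathcal N(z,\sigma^2I)$, the means of these laws form the closed ball of radius $\sigma c$ around $z$. Moreover, $c(m,\delta)\to\sqrt{2\delta}$ as $m\to\infty$, and $c(2,\log2)=1/\sqrt\pi$.*

See Appendix A.1 for the proof.

**Key Challenges.** Part (iii) matches only means. A selected sample still lies about $\sigma\sqrt d$ from its mean, which far exceeds $\sigma c$ when $d$ is large. Comparing values one step at a time does not help, since $V^\star$ can have a Lipschitz constant exponential in $H$. We instead compare whole trajectories, and spend part of the adversary's budget on correcting its earlier sampling errors.

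### 3.2 Guided Deployment

Let $\widehat F$ be a learned model and take $G_{s,a}=\mathcal N(\widehat F(s,a),\sigma^2I)$. Here $\sigma$ is a design parameter and is not fitted by likelihood. At deployment the agent maintains a simulated state $y_k$, the *guide*, and feeds it to the policy in place of $s_k$.

> **Algorithm 1: Guided deployment of a policy $\pi$**
>
> Set $y_0=s_0$. For $k=0,1,\dots$:
>
> 1. Draw $a_k$ from $\pi$ evaluated on the guide. Apply it and observe $s_{k+1}$.
> 2. Set $z=s_{k+1}-\widehat F(y_k,a_k)$ and draw $\xi_1,\dots,\xi_m\sim\mathcal N(0,I)$ independently.
> 3. With probability $\min(1,|z|/(\sigma c))$, draw $I$ with weights proportional to $\exp(t_\star\langle z/|z|,\xi_i\rangle)$. Otherwise draw $I$ uniformly.
> 4. Set $y_{k+1}=\widehat F(y_k,a_k)+\sigma\xi_I$.

Write $\pi^{\rm g}$ for the resulting controller. For $\ell\ge1$, define

$$
\Lambda=\sqrt d+10\sqrt{\ell\log 2m},\qquad
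\eta=\sigma\Lambda\sqrt{\lambda^2-1},\qquad
\varepsilon=\frac{\lambda\sigma\Lambda}{\sqrt{\lambda^2-1}}+2He^{-\ell}. \tag{3}
$$

**Theorem 3.2 (Transfer to Physical Perturbations).** *Suppose $|\widehat F-F|\le\iota$ everywhere. Put $\rho_\pm=\sigma c\pm(\eta+\iota)$, assume $\rho_->0$, and let $\mathcal P=\mathcal P^{m,\delta}$. For every reward, temperature, initial state and policy $\pi$,*

$$
J^{\pi^{\rm g}}_{\rho_-}\ \ge\ V^\pi_{\mathcal P}-\varepsilon
\qquad\text{and}\qquad
V^\star_{\mathcal P}\ \ge\ J^\star_{\rho_+}-\varepsilon .
$$

*In particular, $\mathcal P$ is $(\rho_-,\rho_+,\varepsilon)$-faithful.*

Appendix A.2 contains the proof. Chaining the two inequalities gives a regret bound.

**Corollary 3.3 (Regret Bound).** *If $V^{\pi}_{\mathcal P}\ge V^\star_{\mathcal P}-\varepsilon_{\rm opt}$, then $J^{\pi^{\rm g}}_{\rho_-}\ge J^\star_{\rho_+}-2\varepsilon-\varepsilon_{\rm opt}$.*

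For most radii, the gap between $\rho_-$ and $\rho_+$ costs little. When $\iota=0$, the ratio $D=\rho_+/\rho_-$ does not depend on $\sigma$. The value $J^\star_\rho$ is monotone in $\rho$ and lies in $[0,1]$. Hence $J^\star_\rho-J^\star_{D\rho}$ averages at most $\log D$ when $\log\rho$ is uniform on an interval of length one.

Now suppose the plant is controlled with period $\Delta t$, so that $\lambda=e^{L\Delta t}$ and $\rho=\bar\rho\,\Delta t$. Substituting $m=2$, $\delta=\log2$, $\sigma=\sqrt\pi\rho$ and $\ell=2\log H$ into (3) gives the following.

**Corollary 3.4 (Two Samples).** *Let $L\Delta t\le1$ and $H\ge2$. For the backup $\mathbb E\min\{V(Y_1),V(Y_2)\}$, Theorem 3.2 holds with $\rho_\pm=\rho\pm(\eta+\iota)$ and*

$$
\frac\eta\rho=O\Big(\sqrt{L\Delta t\,(d+\log H)}\Big),\qquad
\varepsilon=O\Big(\bar\rho\sqrt{\Delta t\,(d+\log H)/L}+\frac1H\Big).
$$

**Remark 3.5 (Offline Model Error).** Suppose $|\widehat F-F|\le\iota$ fails on some set. Stop each coupling in Appendix A.2 when the simulated pair $(y_k,a_k)$ first enters that set. The corresponding inequality then loses, in addition, at most the expected discounted number of such visits. If the normalized occupancy measures of these simulated trajectories have density at most $C$ relative to the data distribution $\mu$, this loss is at most $HC\,\mathbb E_\mu|\widehat F-F|^2/\iota^2$.

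## 4 Fundamental Limits

Theorem 3.2 needs $\eta<\sigma c$. For large $d$ and $m$, this reads roughly $h<\delta$. We now show that this condition, the size of the margin, and the change in deployment are all needed.

### 4.1 The Critical Radius

**Theorem 4.1 (Data-Rate Theorem).** *Let $d\ge1$ and $\lambda>1$.*

*(a) Suppose $\delta\ge h+\frac12\log(1+h)+2$. There are finite constants $D$ and $E$, depending only on $d$ and $\lambda$, with the following property. For each $\rho>0$, some noise law has a KL ball of radius $\delta$ whose additive model is $(\rho,D\rho,E\rho)$-faithful for every plant at every horizon.*

*(b) Let $F(s)=\lambda s$, with a single action, and let $\rho\le1$ and $\varepsilon>0$. If any KL model of radius $\delta$ is $(\rho,\rho',\varepsilon)$-faithful for $F$, then*

$$
\delta\ \ge\ \Big(1-4\sqrt\varepsilon-\frac2H\Big)h-\frac{d\log(8/\rho)+\log(4eH)}{H}. \tag{4}
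$$

Both parts are proved in Appendix A.3.

The bound (4) does not involve $\rho'$. So when $\delta<h$, the error at long horizons is at least a constant depending only on $\delta/h$. This holds however small $\rho$ is and however much distortion is allowed. By Proposition 3.1(ii), inequality (4) also holds for sampled backups with $\log m$ in place of $\delta$. They therefore need at least about $\lambda^d$ samples.

### 4.2 The Optimal Generative Noise

Fix $h,\delta>0$ and let $d\to\infty$ with $\lambda=e^{h/d}$. Choose radii $\rho_d$ and horizons $H_d$ such that

$$
d\rho_d\to0,\qquad \frac{H_d}{d\log(1/\rho_d)}\to\infty,\qquad \log H_d=o(d).
$$

The middle condition gives the dynamics time to amplify a perturbation. One example is $\rho_d=d^{-2}$ and $H_d=d^2$.

Call $D\ge1$ *attainable* if there are additive KL models of radius $\delta$ that are $(\rho_d,D\rho_d,\varepsilon_d)$-faithful for all plants at horizon $H_d$, with $\varepsilon_d\to0$.

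**Theorem 4.2 (Exact Distortion).** *If $\delta\le h$, no $D$ is attainable. If $\delta>h$, the infimum of the attainable values is*

$$
D^\star=\frac{\sqrt\delta+\sqrt h}{\sqrt\delta-\sqrt h}.
$$

*Every $D>D^\star$ is attained by the backup (2) with Gaussian noise and a number of samples depending only on $h$, $\delta$ and $D$.*

The lower bound allows anisotropic, heavy-tailed or discrete noise, and any subset of the KL ball containing its center. Its proof, in Appendix A.4, uses two plants. In the first, sampling noise lets the adversary leave a region that no physical perturbation could leave. In the second, it keeps the adversary from holding a state that a physical perturbation could hold. A limited KL budget forces enough noise to make both effects appear.

### 4.3 Necessity of the Guide

**Proposition 4.3 (Failure of Direct Deployment).** *There is an instance with $\widehat F=F$, $m=2$, $\delta=\log2$ and $\alpha=0$ in which every optimal stationary policy $\pi$ of $\mathcal P^{m,\delta}$ behaves as follows. Deployed directly, it earns $1/2$ with no perturbation at all. Deployed by Algorithm 1, it earns at least $0.8$ against all perturbations of size $\sigma/2$.*

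The policy waits for the generator's noise to break a symmetry, and the real system never supplies that noise. The construction is in Appendix A.5.

## 5 Conclusions

For deterministic control, the KL radius acts as an information rate. Below the expansion rate $h$, no generator turns KL robustness into physical robustness across all $\lambda$-Lipschitz plants. Slightly above it, one generator does. In high dimension, Gaussian samples with a guide approach the optimal distortion.

These results have limits. The threshold is a worst case over the Lipschitz class, and a particular plant may need less. Theorem 4.2 concerns additive noise, and we do not know the optimal distortion for state-dependent generators. The analysis concerns the robust objective and its near-optimal policies, and does not address the convergence of neural network training.

# Appendix

## A Proofs

We use the chain rule, convexity and data processing for KL divergence. We also use the Donsker–Varadhan inequality: if $f$ is bounded below or $p$-integrable, then

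$$
\mathbb E_pf\le D_{\rm KL}(p\|p')+\log\mathbb E_{p'}e^f. \tag{5}
$$

The *occupancy measure* of a process is $(1-\gamma)\sum_k\gamma^k\,\mathrm{Law}(s_k)$.

### A.1 Proof of Proposition 3.1

(i) The objective $\mathbb E\sum_i\omega_iV(Y_i)$ is linear in $\omega$, the cost is convex, and uniform weights are strictly feasible. Hence Lagrange duality holds. For a multiplier $\beta>0$, the Lagrangian is minimized pointwise by $\omega_i\propto e^{-V(Y_i)/\beta}$, which gives (2). The multiplier $\beta=0$ is recovered as a limit.

(ii) Compare the law of $(Y,I)$ with $G_{s,a}^{\otimes m}\otimes\mathrm{Unif}[m]$. Its density is $m\omega_I\le m$, and its KL divergence is the cost. Under the reference law, $Y_I\sim G_{s,a}$. Both claims follow by passing to $Y_I$.

(iii) The cost of the rule $\omega_i\propto e^{tZ_i}$ runs continuously from $0$ to $\log m$, so $t_\star$ exists. If $t_\star<\infty$, this rule maximizes $\mathbb EZ_I-\mathrm{cost}/t_\star$. If $t_\star=\infty$, it maximizes $\mathbb EZ_I$. In both cases $c$ is the largest mean attainable at cost at most $\delta$.

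Now let $\xi_i\sim\mathcal N(0,I)$ and fix a unit vector $n$. Averaging a rule over the components orthogonal to $n$ preserves $\mathbb E\langle n,\xi_I\rangle$ and does not increase the cost. Hence $|\mathbb E\xi_I|\le c$. Applying the optimal scalar rule to $\langle n,\xi_i\rangle$ gives mean $cn$. Mixing it with uniform weights fills the ball.

By (ii) and (5), $c\le\sqrt{2\delta}$. Conversely, fix $0<t<\sqrt{2\delta}$. Let $\phi(z)$ be proportional to $e^{tz}$ with $z$ clipped to $[-K,K]$, normalized so that $\mathbb E\phi(Z)=1$. Since $\phi$ is bounded above and away from zero, the law of large numbers shows that the rule $\omega_i\propto\phi(Z_i)$ has cost tending to $\mathbb E[\phi\log\phi]$ and mean tending to $\mathbb E[\phi(Z)Z]$. As $K\to\infty$, these limits tend to $t^2/2<\delta$ and $t$. Thus $c\to\sqrt{2\delta}$. Finally, $\mathbb E\max(Z_1,Z_2)=1/\sqrt\pi$. ∎

### A.2 Proof of Theorem 3.2

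Two lemmas control the selected noise and its accumulation.

**Lemma A.1.** *Let $Z$ have density at most $m$ relative to $\mathcal N(0,I)$, and put $\zeta=\sigma(Z-\mathbb EZ)$. Then*

$$
\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\tau^2|u|^2/2}\ \text{ for all }u,\qquad \mathbb P(|\zeta|>v)\le e^{-\ell}, \tag{6}
$$

*where $\tau=4\sigma\sqrt{\log2m}$ and $v=\sigma\big(\sqrt d+\sqrt{2(\ell+\log m)}+\sqrt{2\log m}\big)$. Moreover, $v+\tau\sqrt{2\ell}\le\sigma\Lambda$.*

*Proof.* By (5), $|\mathbb EZ|\le\sqrt{2\log m}$. Gaussian concentration gives $\mathbb P(|Z|>\sqrt d+x)\le me^{-x^2/2}$. Together these prove the tail bound.

Let $X=\langle n,Z\rangle$ for a unit vector $n$. Symmetrization and convexity give $\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(2tX)$. For $t^2\le1/8$, this is at most

$$
\mathbb Ee^{2t^2X^2}\le(\mathbb Ee^{X^2/4})^{8t^2}\le(\sqrt2m)^{8t^2}.
$$

For $t^2\ge1/8$, it is at most $me^{2t^2}\le(2m)^{8t^2}$. This proves the first bound. The last claim follows from $\ell\ge1$, $\log2m\ge1$ and $7\sqrt2<10$. ∎

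**Lemma A.2.** *Let $b\ge(\lambda v+\tau\sqrt{2\ell})/\sqrt{\lambda^2-1}$. Let $e_k\ge0$, $\chi_k\in\mathbb R^d$ and $\zeta_{k-1}\in\mathbb R^d$ be $\mathcal F_k$-measurable, with $e_0=0$. Suppose $\zeta_k$ satisfies (6) given $\mathcal F_k$. Suppose also that whenever $e_k\le b$,*

$$
|\chi_k|\le e_k/\lambda\qquad\text{and}\qquad e_{k+1}\le|\chi_k+\zeta_k|.
$$

*Then $(1-\gamma)\sum_k\gamma^k\,\mathbb E\min(1,e_k)\le b+2He^{-\ell}$.*

*Proof.* Let $T$ be the first $k\ge1$ with $e_k>b$ or $|\zeta_{k-1}|>v$. Let $A_0$ be the whole space and $A_k=\{T\ge k,\ |\zeta_{k-1}|\le v\}$. For $z\in(0,1)$, put

$$
t=\frac{z(\lambda^2-1)}{2\tau^2},\qquad \kappa=\frac{1+2t\tau^2}{\lambda^2}<1,\qquad M_k=\mathbb E\big[e^{te_k^2}\mathbf 1_{A_k}\big].
$$

On $A_{k+1}$ we have $e_{k+1}^2\le|\chi_k|^2+2\langle\chi_k,\zeta_k\rangle+v^2$. Also $A_{k+1}\subseteq\{T>k\}\subseteq A_k$. By (6) and Jensen's inequality,

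$$
M_{k+1}\le e^{tv^2}\,\mathbb E\big[\mathbf 1_{T>k}\,e^{t(1+2t\tau^2)|\chi_k|^2}\big]\le e^{tv^2}M_k^\kappa .
$$

Since $M_0=1$, it follows that $\log M_k\le tv^2/(1-\kappa)$ for all $k$. By Markov's inequality, the probability that $A_k$ occurs and $e_k^2$ exceeds

$$
\frac{v^2}{1-\kappa}+\frac\ell t=\frac1{\lambda^2-1}\Big(\frac{\lambda^2v^2}{1-z}+\frac{2\tau^2\ell}z\Big)
$$

is at most $e^{-\ell}$. The minimum of this expression over $z$ is $(\lambda v+\tau\sqrt{2\ell})^2/(\lambda^2-1)\le b^2$. Therefore $\mathbb P(T=k)\le2e^{-\ell}$. The sum in the lemma is at most $b+\mathbb E\gamma^T\le b+2He^{-\ell}$. ∎

*Proof of Theorem 3.2.* Take $b=\lambda\sigma\Lambda/\sqrt{\lambda^2-1}$, which is admissible by Lemma A.1. Then $\eta=(\lambda-1/\lambda)b$, so

$$
(\lambda e-\eta)_+\le e/\lambda\qquad\text{for }0\le e\le b. \tag{7}
$$

For each inequality we couple a physical trajectory $s_k$ with a model trajectory $y_k$, starting from $y_0=s_0$. The two use the same $\pi_k$ and $a_k$, so their entropy terms agree. Their rewards differ by at most $\min(1,e_k)$, where $e_k=|s_k-y_k|$. It therefore suffices to check the hypotheses of Lemma A.2.

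*First inequality.* Run Algorithm 1 against any physical adversary of radius $\rho_-$. Step 3 is a selection rule of cost at most $\delta$. So $(y_k)$ is a legal play of $\pi$ in $\mathcal P$, against an adversary that simulates the physical system privately. Its payoff is at least $V^\pi_{\mathcal P}$.

The vector $z_k=s_{k+1}-\widehat F(y_k,a_k)$ satisfies

$$
|z_k|\le\lambda e_k+\rho_-+\iota=\lambda e_k+\sigma c-\eta.
$$

The conditional mean of $\sigma\xi_I$ is the projection $u_k$ of $z_k$ onto the ball of radius $\sigma c$. Put $\chi_k=z_k-u_k$ and $\zeta_k=u_k-\sigma\xi_I$. Then $s_{k+1}-y_{k+1}=\chi_k+\zeta_k$ and $|\chi_k|\le(\lambda e_k-\eta)_+$. Let $\mathcal F_k$ contain everything up to the observation of $s_{k+1}$. Lemma A.2 applies by (7), Proposition 3.1(ii) and Lemma A.1.

*Second inequality.* Fix any physical controller. Define a policy for $\mathcal P$ that runs this controller on a virtual state $s_k$. After seeing $y_{k+1}$, it takes $s_{k+1}$ to be the point nearest to $y_{k+1}$ in the ball of radius $\rho_+$ around $F(s_k,a_k)$. Against any adversary in $\mathcal P$, the virtual trajectory is a legal physical play.

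Let $\mathcal F_k$ contain everything up to the adversary's choice at time $k$. Write $y_{k+1}=\widehat F(y_k,a_k)+u_k+\zeta_k$, where $|u_k|\le\sigma c$ and $\zeta_k$ is conditionally centered. The vector $z_k=\widehat F(y_k,a_k)+u_k-F(s_k,a_k)$ has norm at most $\lambda e_k+\rho_+-\eta$.

Let $\chi_k$ be $z_k$ minus its projection onto the ball of radius $\rho_+$. Then $|\chi_k|\le(\lambda e_k-\eta)_+$. The nearest-point choice gives $e_{k+1}\le|\chi_k+\zeta_k|$, so Lemma A.2 applies again. Taking the supremum over physical controllers completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** Let $U$ be uniform on the unit sphere of $\mathbb R^{d+1}$, and let $\psi=\arcsin(1/\lambda)$. We first bound the measure of a spherical cap.

The coordinate $U_1$ has density $C_d(1-u^2)^{(d-2)/2}$. For a standard normal $g\in\mathbb R^{d+1}$,

$$
\frac{2C_d}d=\mathbb E|U_1|=\frac{\mathbb E|g_1|}{\mathbb E|g|}\ge\frac1{\sqrt{\pi d}}.
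$$

Substitute $x=-\frac d2\log(1-u^2)$, for which $u\le\sqrt{2x/d}$. By Jensen's inequality,

$$
\mathbb P(U_1\ge\cos\psi)=\frac{C_d}d\int_h^\infty\frac{e^{-x}}{u}\,dx
\ge\frac1{\sqrt{8\pi}}\int_h^\infty\frac{e^{-x}}{\sqrt x}\,dx
\ge\frac{e^{-h}}{\sqrt{8\pi(1+h)}}.
$$

Since $\sqrt{8\pi}<e^2$, there is $\varphi\in(0,\psi)$, depending only on $d$ and $\lambda$, such that

$$
\mathbb P(U_1\ge\cos\varphi)\ge e^{-h-2}/\sqrt{1+h}\ge e^{-\delta}.
$$

Define $R$, $b$ and $Z$ by

$$
\rho=R(\cos\varphi-\sin\varphi\cot\psi),\qquad b=\frac{R\sin\varphi}{\cos\psi},\qquad Z=R(\cos\varphi+\sin\varphi\tan\psi).
$$

All three are positive and proportional to $\rho$, and $Z=\lambda b+\rho$. Let the noise $w$ consist of the first $d$ coordinates of $RU$. Every law in its KL ball is supported on $\{|w|\le R\}$, so $V^\star_{\mathcal P}\ge J^\star_R$.

For the other inequality we use a guide, as in Appendix A.2. Suppose $|s_k-y_k|\le b$. Then $z=s_{k+1}-F(y_k,a_k)$ has norm at most $Z$. Let $n=(z/Z,\sqrt{1-|z|^2/Z^2})$. Draw $U$ conditioned on $\langle U,n\rangle\ge\cos\varphi$, and put $y_{k+1}=F(y_k,a_k)+w$. This choice has KL divergence at most $\delta$, and

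$$
|s_{k+1}-y_{k+1}|^2\le|Zn-RU|^2\le(Z-R\cos\varphi)^2+R^2\sin^2\varphi=b^2.
$$

So the guide stays within distance $b$ forever, and $J^\star_\rho\ge V^\star_{\mathcal P}-b$. Take $D=R/\rho$ and $E=b/\rho$.

**Part (b).** We may assume $h\ge1/H$, since otherwise the right side of (4) is negative. Take $\alpha=0$ and an initial state of norm $R=\max\{1,2\rho'/(\lambda-1)\}$. Every physical trajectory of radius $\rho'$ satisfies

$$
\tfrac12\lambda^kR\le|s_k|\le\tfrac32\lambda^kR. \tag{8}
$$

Let $\mu_0$ be the occupancy measure of the generator's own Markov chain from $s_0$.

*An orbit that the generator rarely visits.* For $|w|\le\rho$, let $z_0=s_0$ and $z_k=\lambda^ks_0+\lambda^{k-1}w$ for $k\ge1$. This is a physical trajectory of radius $\rho$. Let $B_k$ be the closed unit ball around $z_k$, and put

$$
A_k=\frac{\rho^d}{2H}\,e^{(h-1/H)(k-1)}\qquad(k\ge0).
$$

If $w$ is uniform in the ball of radius $\rho$, any fixed point lies in $B_k$ with probability at most $\rho^{-d}e^{-h(k-1)}$ for $k\ge1$. Hence

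$$
\mathbb E_w\sum_{k\ge1}A_k\,\mu_0(B_k)\le\frac1{2H(1-e^{-1/H})}\le1.
$$

Fix $w$ for which this sum is at most one. Let $K(s)$ be the largest $k$ with $s\in B_k$, or zero if there is none. Since $A_0\le1$, we have $\mathbb E_{\mu_0}A_K\le2$.

*An adversary that follows the orbit.* For the reward $\min\{1,\inf_k|s-z_k|\}$ we have $J^\star_\rho=0$. By the right inequality in (1), some adversary in $\mathcal P$ has an occupancy measure $\mu$ with $\mu(\bigcup_kB_k)\ge1-2\varepsilon$.

Let $k_0=\lceil\log8/\log\lambda\rceil$. For the reward $\min\{1,(|s|-3\lambda^kR)_+\}$, inequality (8) gives $J^\star_{\rho'}\ge\gamma^{k+k_0}$. The left inequality in (1) bounds the payoff of every adversary, so

$$
\mu(|s|>3\lambda^kR)\ge\gamma^{k+k_0}-\varepsilon.
$$

The balls $B_0,\dots,B_k$ lie in $\{|s|\le3\lambda^kR\}$. Therefore $\mu(K>k)\ge\gamma^{k+k_0}-3\varepsilon$. Summing over $k\ge0$ and using $\min(\gamma^j,3\varepsilon)\le\sqrt{3\varepsilon}\,\gamma^{j/2}$ gives

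$$
\mathbb E_\mu K\ge\sum_{j\ge0}(\gamma^j-3\varepsilon)_+-k_0\ge H(1-4\sqrt\varepsilon)-k_0.
$$

*The information cost.* By the chain rule, the laws of $s_k$ under this adversary and under the generator have KL divergence at most $k\delta$. By convexity, $D_{\rm KL}(\mu\|\mu_0)\le\delta H$. Applying (5) to $f=\log A_K$ yields

$$
\delta H\ge\Big(h-\frac1H\Big)\big(H(1-4\sqrt\varepsilon)-k_0-1\big)-d\log\frac1\rho-\log4H.
$$

Since $h(k_0+1)\le d\log8+2h$, this implies (4). ∎

### A.4 Proof of Theorem 4.2

Put $\theta=\sqrt{h/\delta}$, so that $D^\star=(1+\theta)/(1-\theta)$ when $\theta<1$.

**Upper bound.** Let $\theta<1$ and $D>D^\star$. By Proposition 3.1(iii), we can fix $m$ so that $\theta_m=\sqrt{2h}/c(m,\delta)$ satisfies $\theta_m<1$ and $(1+\theta_m)/(1-\theta_m)<D$.

Apply Theorem 3.2 with $\widehat F=F$ and $\ell=2\log H_d$. Then $\Lambda\sim\sqrt d$ and $\lambda^2-1\sim2h/d$, so $\eta/(\sigma c)\to\theta_m$. Choose $\sigma$ so that $\rho_-=\rho_d$. For large $d$ we have $\rho_+\le D\rho_d$, and $\varepsilon=O(d\rho_d)+2/H_d\to0$.

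**Lower bound.** Suppose $D$ is attained by noise sets $\mathcal Q$ with centers $q_0$. Multiply all lengths by $M=1/(d\rho_d)\to\infty$. The two radii become $1/d$ and $D/d$. The function $\phi(s)=\min(1,|s|/M)$ and its complement $1-\phi$ are admissible rewards.

Both $d$ and $j_\star=\lceil\log M/\log\lambda\rceil$ are $o(H)$. We take $d$ large enough that $\lambda\le2$. All asymptotic estimates below are uniform over directions, noise laws and adversaries.

For a unit vector $n$, consider two $\lambda$-Lipschitz plants with one action, started at $s_0=0$:

$$
F^+_n(s)=\lambda(|s|-D/d)_+\,n,\qquad F^-_n(s)=-(\lambda|s|+1/d)\,n.
$$

In $F_n^+$, perturbations of size $D/d$ can never leave the ball of radius $D/d$. In $F_n^-$, the perturbation $n/d$ holds the state at zero. Writing $\mu$ for the occupancy measure, faithfulness gives two facts.

- **(P+)** In $F_n^+$, every adversary has $\int\phi\,d\mu=o(1)$.
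- **(P−)** In $F_n^-$, some adversary has $\int\phi\,d\mu=o(1)$.

Let $x_k=|s_k|$ and $X=1+(4D+2)/h$. Let $T$ be the first time that $x_k\ge X$. Projecting onto $\pm n$ shows that in $F^\pm_n$,

$$
x_{k+1}\ge\lambda x_k-2D/d\pm\langle n,w_k\rangle.
$$

Since $d(\lambda-1)\ge h$, iteration gives

$$
\lambda^{-j}x_{T+j}\ge X-\frac{2D}h+S_j,\qquad S_j=\pm\sum_{i<j}\lambda^{-i-1}\langle n,w_{T+i}\rangle. \tag{9}
$$

*Step 1: good directions.* Call $n$ *good* if $(1-\gamma)\sum_j\gamma^j\,\mathbb P(S_j\ge0)\ge1/2$ when the sign in (9) is $+$ and the noise is i.i.d. from $q_0$. At least one of $n$ and $-n$ is good.

Let $n$ be good. By (9), an adversary in $F^+_n$ that switches to $q_0$ at time $T$ obtains

$$
\int\phi\,d\mu\ge(1/2-j_\star/H)\,\mathbb E\gamma^T.
$$

Thus (P+) implies

$$
\mathbb E\gamma^T=o(1)\quad\text{in }F_n^+,\text{ for every good }n\text{ and every adversary.} \tag{10}
$$

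*Step 2: reduction to bounded noise.* For $q\in\mathcal Q$, let $p=q(|w|>3X)$. In $F_n^+$, one such draw before time $T$ takes the state beyond radius $X$. Playing $q$ repeatedly therefore gives $\mathbb E\gamma^T\ge p\gamma/(1-\gamma+p\gamma)$. By (10), $Hp=o(1)$ uniformly in $q$.

Now replace every draw $w$ by $w\mathbf 1\{|w|\le3X\}$. Coupling until the first large draw shows that all payoffs change by $o(1)$. By data processing, the truncated laws lie in the KL ball of radius $\delta$ around the truncated $q_0$. So (P+) and (P−) persist, and Step 1 applies to the truncated game. From now on $|w|\le3X$, and we put

$$
u_q=d\,\mathbb E_qw,\qquad t_q=\sqrt{2hd\,\mathbb E_q|w|^2}.
$$

*Step 3: a criterion for reaching radius $X$.* Put $g_q=\langle n,u_q\rangle-D$ in $F^+_n$, and $g_q=1-\langle n,u_q\rangle$ in $F_n^-$. Fix $\kappa>0$. Suppose every law used before time $T$ satisfies

$$
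g_q+t_q\ge\kappa\qquad\text{and}\qquad|\langle n,u_q\rangle|=O(\sqrt d).
$$

We claim that $\mathbb E\gamma^T=1-o(1)$.

Condition on the past, with $x_k=x<X$, and let $f=|F^\pm_n(s_k)|=x+O(1/d)$. Then

$$
\mathbb Ex_{k+1}^2=f^2+\frac1d\Big(\pm2f\langle n,u_q\rangle+\frac{t_q^2}{2h}\Big),\qquad
\mathbb Ex_{k+1}\ge f\pm\frac{\langle n,u_q\rangle}d.
$$

Using $\lambda^2\ge1+2h/d$ and $(x-D/d)_+^2\ge x^2-2xD/d$, we obtain for both plants

$$
d\,(\mathbb Ex_{k+1}^2-x^2)\ge2hx^2+2g_qx+\frac{t_q^2}{2h}-o(1),\qquad d\,(\mathbb Ex_{k+1}-x)\ge g_q.
$$

Let $\Phi(x)=x^2+\kappa x/h$. Since $g_q\ge\kappa-t_q$,

$$
\begin{aligned}
d\,\big(\mathbb E\Phi(x_{k+1})-\Phi(x)\big)
&\ge2hx^2+\frac{t_q^2}{2h}+(\kappa-t_q)\Big(2x+\frac\kappa h\Big)-o(1)\\
&=\frac{(2hx+\kappa-t_q)^2+\kappa^2}{2h}-o(1).
\end{aligned}
$$

This drift is bounded below by a positive constant. The stopped process $\Phi(x_{k\wedge T})$ is bounded by a constant, because the noise is bounded. Optional stopping gives $\mathbb ET=O(d)=o(H)$, which proves the claim.

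*Step 4: a variance bound.* Given $q$, choose a good $n$ orthogonal to $u_q$. If $t_q\ge D+1$, then playing $q$ in $F_n^+$ meets the conditions of Step 3, which contradicts (10). Hence, for large $d$, every $q$ has $t_q\le D+1$. By Cauchy–Schwarz, $|u_q|=O(\sqrt d)$.

*Step 5: a criterion for escaping.* Suppose every law used from time $T$ onward in $F^\pm_n$ satisfies $\pm\langle n,u_q\rangle\ge-(D+1)$. Then the predictable part of $S_j$ is at least $-(D+1)/h$. By Step 4, its martingale part has variance at most

$$
\frac{(D+1)^2}{2hd(\lambda^2-1)}\le\frac{(D+1)^2}{4h^2}.
$$

By Kolmogorov's maximal inequality, with conditional probability at least $3/4$ the martingale never falls below $-(D+1)/h$. On that event, (9) gives $x_{T+j}\ge\lambda^j$ for all $j$. Therefore

$$
\int\phi\,d\mu\ge\tfrac34\gamma^{j_\star}\,\mathbb E\gamma^T=\big(\tfrac34-o(1)\big)\mathbb E\gamma^T.
$$

*Step 6: two necessary inequalities.* Fix $\kappa\in(0,1/2)$. For large $d$,

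$$
|u_q|+t_q<D+\kappa\qquad\text{for every }q\in\mathcal Q. \tag{11}
$$

Otherwise choose $n$ with $\langle n,u_q\rangle=|u_q|$ and play $q$ forever in $F_n^+$. Steps 3 and 5 then contradict (P+).

In particular $|u_q|\le D+1$, so Step 5 applies to every adversary. It follows that

$$
\text{for every }n\text{ there is }q\in\mathcal Q\text{ with }\langle n,u_q\rangle>1+t_q-\kappa. \tag{12}
$$

Otherwise Steps 3 and 5 would apply to every adversary in $F^-_n$, contradicting (P−).

*Step 7: the KL constraint.* For each $t>0$ such that some $q$ has $t_q\le t$, define

$$
\Psi_t(n)=\sup\{\langle n,u_q\rangle:t_q\le t\}.
$$

For $\beta>0$, apply (5) to $f_n(w)=d\langle n,w\rangle/\beta-d|w|^2/(2\beta^2)$. This gives

$$
\Psi_t(n)\le\beta\delta+\frac{t^2}{4h\beta}+\beta\log\mathbb E_{q_0}e^{f_n}.
$$

For $n$ uniform on the sphere, $\mathbb E_ne^{\langle n,z\rangle}\le e^{|z|^2/(2d)}$. By Jensen's inequality, the last term therefore has nonpositive average. Optimizing over $\beta$ yields $\mathbb E_n\Psi_t(n)\le t/\theta$.

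By (11), $\Psi_t$ is $(D+1)$-Lipschitz. The Poincaré inequality on the sphere bounds its variance by $(D+1)^2/(d-1)$. Let $t$ range over a finite grid of positive multiples of $\kappa\theta/2$ that extends beyond $D+1$. By Chebyshev's inequality and a union bound, for large $d$ some $n$ has $\Psi_t(n)\le t/\theta+\kappa/2$ at every grid point where $\Psi_t$ is defined. Rounding $t_q$ up to the grid gives

$$
\langle n,u_q\rangle\le t_q/\theta+\kappa\qquad\text{for every }q\in\mathcal Q. \tag{13}
$$

*Conclusion.* For this $n$, take $q$ from (12). Inequalities (13) and (11) give, respectively,

$$
1-2\kappa<t_q\Big(\frac1\theta-1\Big),\qquad t_q<\frac{D-1}2+\kappa.
$$

The first forces $\theta<1$. Combining the two and letting $\kappa\to0$ gives $(D-1)/2\ge\theta/(1-\theta)$, which is $D\ge D^\star$. ∎

### A.5 Proof of Proposition 4.3

Fix $d>10^6+2$ and let $H$ be large. Take $s_0=0$, $\sigma=1/(10H)$, and

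$$
\mathcal A=\{0\}\cup\{a\in\mathbb R^d:|a|=10/H\},\qquad F(s,a)=s+a,\qquad r(s,a)=\tfrac12\min(1,|s|)+\tfrac12\mathbf 1\{a=0\}.
$$

By rotation invariance, $V^\star=V^\star_{\mathcal P}$ depends only on $|s|$. Since the dynamics commute with translations, it is $\frac12$-Lipschitz.

*Direct deployment.* Let $w\sim\mathcal N(0,\sigma^2I)$ and $a\neq0$. By Anderson's inequality, $|a+w|$ stochastically dominates $|w|$. Couple these norms monotonically for each of the two samples. The soft minimum in (2) is $1$-Lipschitz in the maximum norm, so

$$
\mathcal BV^\star(0,a)-\mathcal BV^\star(0,0)\le\mathbb E|a+w|-\mathbb E|w|.
$$

Now $|a+w|\le|w|+\langle a,w\rangle/|w|+|a|^2/(2|w|)$, and $\mathbb E|w|^{-2}=1/(\sigma^2(d-2))$. The right side above is therefore at most

$$
\frac{|a|^2}{2\sigma\sqrt{d-2}}=\frac{500}{H\sqrt{d-2}}<\frac1{2H}.
$$

Moving costs $(1-\gamma)/2=1/(2H)$ immediately. Hence $a=0$ is the unique maximizer in the Bellman equation at the origin. Without perturbations, an optimal stationary policy stays there forever and earns $1/2$.

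*Guided deployment.* Apply Theorem 3.2 with $\lambda^2=1+1/H$ and $\ell=2\log H$. As $H\to\infty$, both $\eta/\sigma$ and $\varepsilon$ tend to zero. Since $c=1/\sqrt\pi$, eventually $\sigma/2\le\rho_-\le\rho_+\le\sigma$.

Consider the physical controller that moves in a fixed direction for $\lceil H/9\rceil$ steps and then plays $0$. Against perturbations of size $\sigma$, its reward at each later time $k$ is at least $1-k/(20H)$. Therefore

$$
J^\star_\sigma(0)\ge\gamma^{\lceil H/9\rceil}-\tfrac1{20}\ \longrightarrow\ e^{-1/9}-\tfrac1{20}>0.84.
$$

By Corollary 3.3, the guided policy earns at least $0.8$ for large $H$. ∎
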